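\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Generator-Free Inference for the Correlation of Unimodal Elliptical Random Components in Multivariate Generalised Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how well the correlations of the random components of a multivariate generalised linear mixed model can be estimated from $q$ independent clusters of bounded size. The random components are unimodal and elliptically contoured, with an unknown generator and no moment conditions.

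First, we construct an estimator that requires no likelihood integration and only one observation per response and cluster. It is asymptotically Gaussian at the rate $q^{-1/2}$ for any combination of location, probit and logistic responses. Here each binary response needs its own continuous covariate of known density, which may be bounded for the probit link and must have at least Gaussian tails for the logit link. Second, when Poisson responses are included, the estimator is asymptotically Gaussian at the rate $q^{-1/2+o(1)}$, under a tail condition that holds for every scale mixture of normal distributions. These limits take slopes and dispersions as known. The rates persist with independent root-$q$ estimates.

Finally, we prove two impossibility results. For smooth generators, bounded covariates and almost every scatter matrix, no estimator attains the rate $q^{-1/2}$ locally uniformly in the multivariate Poisson model or in the bivariate logistic model. If ellipticity is weakened to symmetry and unimodality, no uniform polynomial rate is possible for bivariate Poisson or binary responses with bounded covariates.
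\end{abstract}

\tableofcontents

\section{Introduction}

Multivariate generalised linear mixed models (MGLMMs) describe several responses, possibly of different nature, observed on the same clusters. Each response has its own generalised linear mixed model, and these marginal models are tied together by the joint distribution of their random components. The correlation matrix of that distribution is often the reason for fitting a joint model at all. It is usually estimated by assuming the random components to be Gaussian; see \citet{AH} and \citet{BC}.

\citet{PL} proposed to drop this assumption. Their random components are symmetric and unimodal with four moments, the leading examples being elliptically contoured distributions such as the multivariate $t$. They also sought to avoid integrating the conditional likelihood. Their method predicts the random components and then fits a specified family of densities to the predictions. It is justified by a limit in which the clusters grow and the variance of the random components tends to zero. This leaves open whether the correlations can be inferred when the clusters are small, the variance is fixed and the family is not specified.

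Results are available for several neighbouring problems. If an elliptical vector is observed directly, its correlations can be estimated at the parametric rate without knowing the generator \citep{Tyler,LMS,HOP}. If the responses are linear in the random components, second moments suffice; see \citet{CWY} for a recent treatment. Rank methods for mixed data assume a latent Gaussian copula \citep{FLNZ}. The recent likelihood theory of \citet{GML} allows non-Gaussian random components, but lets the cluster sizes diverge. With bounded clusters and discrete responses one faces a severely ill-posed problem: even a univariate Poisson mixing density can in general be recovered only at logarithmic rates \citep{Hen}.

In this paper we show that ellipticity, with an unknown generator, removes most of this difficulty. We also show where the remaining part cannot be removed. The table below summarises the results for two responses of the same kind and $q$ clusters. The precise conditions are given in Sections \ref{sec:model} and \ref{sec:limits}.

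\begin{center}
\small
\begin{tabular}{lll}
\hline
Responses & Rate attained & Is $q^{-1/2}$ attainable?\\
\hline
Location (normal, gamma, \dots) & $q^{-1/2}$ & yes\\
Probit, bounded continuous covariates & $q^{-1/2}$ & yes\\
Logit, Gaussian covariates & $q^{-1/2}$ & yes\\
Poisson, bounded covariates & $q^{-1/2+o(1)}$ & no\\
Logit, bounded covariates & not determined & no\\
\hline
\end{tabular}
\end{center}

\noindent
The rates require known, or independently root-$q$ estimated, slopes and dispersions. They also require independent covariates of known density for the binary responses, and a mild lower bound on the tails for the Poisson responses. The first four kinds of response can be combined freely. The negative answers concern local uniformity, and hold for smooth generators and almost every scatter matrix. In the Poisson model the exceptional matrices depend on arithmetic: at a Gaussian generator, the conclusion of our impossibility theorem fails for every rational scatter matrix. Note also that the two binary links exchange their usual roles. With two observations per cluster and bounded covariates, it is only the logit link that allows root-$q$ estimation of \emph{slopes} under unrestricted cluster effects \citep{Cham}.

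The estimator combines several known ideas. Integration by parts gives equations that are linear in the precision matrix, as in score matching \citep{Hyv}. We integrate along the elliptical contours only, which eliminates the generator. Functions of the unobserved components are then replaced by unbiased statistics, as in corrected scores \citep{Stef,Nak} and functional differencing \citep{Bon}. For binary responses we divide by the covariate density, following \citet{Lew}; our weights are bounded, which avoids the irregularity described by \citet{KT}. The impossibility of the parametric rate is proved by the tangent space method \citep{vdV91}, and the new step there is the determination of the tangent space.

The paper is organised as follows. Section \ref{sec:model} introduces the models, the inference functions and their asymptotic properties. Section \ref{sec:limits} presents the impossibility results, and Section \ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

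\section{Multivariate Models with Elliptical Random Components}\label{sec:model}

This section defines the models and constructs inference functions that do not involve the generator. Throughout, $c$ and $C$ denote positive constants that do not depend on $q$ and may change from line to line.

\subsection{Basic Setup}\label{sec:setup}

We observe $q$ independent and identically distributed clusters. Each cluster has an unobservable random component $B=(B_1,\dots,B_d)^T$, in which we include the intercepts. We assume that the density of $B$ is a non-increasing function of $(b-\mu)^T\Sigma^{-1}(b-\mu)$, where $\Sigma$ is positive definite. Decomposing the density into its level sets shows that this is equivalent to
\begin{equation}\label{eq:rep}
B=\mu+R\,\Sigma^{1/2}U ,
\end{equation}
where $U$ is uniform on the unit ball of $\R^d$ and $R>0$ is independent of $U$. We call the distribution $G$ of $R$ the \emph{generator}. All of $\mu$, $\Sigma$ and $G$ are unknown. Put $\sigma_j=\Sigma_{jj}^{1/2}$. The parameters of interest are
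\[
\rho_{jk}=\Sigma_{jk}/(\sigma_j\sigma_k),
\]
which are the ordinary correlations when $B$ has second moments.

Each pair $(B_j,B_k)$ has again a density that is non-increasing in its quadratic form. It therefore has a representation \eqref{eq:rep} with $U$ uniform on the unit disc and with the corresponding $2\times2$ submatrix of $\Sigma$. We denote its generator by $G_2$; it is the same for all pairs.

The covariates are independent of $B$. Given $B$ and the covariates, the responses are independent. A response $Y$ of the $j$th margin has linear predictor $X+B_j$, where $X=x^T\beta_j$ is called the \emph{offset}. Until Section \ref{sec:alg} the offsets are taken as known. We use one response from each margin, and assume that it is of one of the following types.
\begin{enumerate}[label=(\roman*)]
\item \emph{Location.} For a known function $h$ we have $h(Y)=X+B_j+\epsilon$, where $\epsilon$ has a known distribution and is independent of $B$ and the covariates. Examples are the normal model with identity link and the gamma model with logarithmic link.
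\item \emph{Probit.} $Y$ is binary with probit link, and $X$ has a known density $p$ that is bounded away from zero on some bounded open interval $I$.
\item \emph{Logit or complementary log-log.} $Y$ is binary with one of these links, and $X$ has a known density satisfying $p(x)\ge ce^{-\kappa x^2}$ on $\R$ for some $\kappa>0$.
\item \emph{Poisson.} $Y$ is Poisson distributed with logarithmic link, and $X$ is bounded (possibly constant).
\end{enumerate}
We also assume that the covariates of the responses used from any two binary margins are independent. When a cluster consists of units with independent covariates, this is arranged by taking the two responses from different units.

\subsection{Inference Functions Free of the Generator}\label{sec:if}

The correlations are estimated one at a time. We therefore consider the pair $(B_1,B_2)$, reuse the symbols $B$, $\mu$ and $\Sigma$ for it, and write $\rho=\rho_{12}$. For $\theta\in\R^5$ define
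\[
Q_\theta(b)=\theta_1b_1^2+2\theta_2b_1b_2+\theta_3b_2^2+\theta_4b_1+\theta_5b_2 .
\]
There is a unique $\theta^*=(1,\vartheta^*)$, with $\vartheta^*\in\R^4$, for which $Q_{\theta^*}$ is an affine function of $Q_*(b)=(b-\mu)^T\Sigma^{-1}(b-\mu)$. Then $\rho=H(\vartheta^*)$, where $H(\theta_2,\dots,\theta_5)=-\theta_2/\sqrt{\theta_3}$.

Write $\{Q,u\}=\partial_1Q\,\partial_2u-\partial_2Q\,\partial_1u$. The function $\{Q_{\theta^*},u\}$ is a derivative of $u$ along the contours of the density. Consequently (Lemma \ref{lem:stokes}),
\begin{equation}\label{eq:id}
\E\,\{Q_{\theta^*},u\}(B)=0
\end{equation}
for every Schwartz function $u$ and every generator. This equation is linear in $\theta^*$. It involves the unobserved $B$, so we need functions $u$ for which it can be transferred to the data.

Given a weight function $w_j$, let $\F_j$ consist of the eight functions $b^aw_j(b)$ and $b^aw_j'(b)$, $a=0,1,2,3$. Put $\ell=5\log\log q$.

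\begin{lemma}\label{lem:stat}
For a margin of type (i), (ii) or (iii) there are a non-zero, non-negative, real analytic Schwartz function $w_j$ and bounded statistics $T_f=T_f(X,Y)$ such that $\E[T_f\mid B]=f(B_j)$ for all $f\in\F_j$. For type (i) this holds also conditionally on the covariates.

For type (iv), take $w_j(b)=\exp\{-4\cosh(b-\ell)\}$. Then there are statistics with
\[
|T_f|\le C\ell^3\quad\text{and}\quad\big|\E[T_f\mid X,B]-f(B_j)\big|\le Cq^{-2},\qquad f\in\F_j .
\]
\end{lemma}
\begin{proof}
The statistics are given explicitly in Appendix \ref{app:stat}.
\end{proof}

Let $w(b)=w_1(b_1)w_2(b_2)$, and let $u_1,\dots,u_6$ be the products of $w$ with the six monomials of degree at most two. Define the $6\times5$ matrices $\Gamma(b)$ and $M$ by
\[
\big(\Gamma(b)\theta\big)_a=\{Q_\theta,u_a\}(b),\qquad M=\E\,\Gamma(B).
\]
By the product rule, each entry of $\Gamma$ is a fixed linear combination of products $f_1(b_1)f_2(b_2)$ with $f_j\in\F_j$. Replacing each product by $T_{f_1}T_{f_2}$ gives an observable matrix $T$. By the independence assumptions,
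\begin{equation}\label{eq:T}
\|T\|\le C,\qquad \E[T\mid B]=\Gamma(B)
\end{equation}
if neither margin is Poisson, and otherwise
\begin{equation}\label{eq:TP}
\|T\|\le C\ell^6,\qquad \big\|\E[T\mid B]-\Gamma(B)\big\|\le C/q .
\end{equation}
Thus $T\theta$ is an inference function that is unbiased for every generator, up to an error $O(1/q)$ in the Poisson case.

Let $T_i$ be the value of $T$ in the $i$th cluster, and let $\widehat M=q^{-1}\sum_iT_i$. Split off the first columns, $M=[m,N]$ and $\widehat M=[\widehat m,\widehat N]$, and write $N^+=(N^TN)^{-1}N^T$. The estimator and its estimated variance are
\begin{equation}\label{eq:est}
\widehat\vartheta=-\widehat N^+\widehat m,\qquad
\widehat\rho=H(\widehat\vartheta),\qquad
\widehat v=\frac1q\sum_{i=1}^q\Big(\nabla H(\widehat\vartheta)^T\widehat N^+T_i\widehat\theta\Big)^2,
\end{equation}
where $\widehat\theta=(1,\widehat\vartheta)$. They may be given any values when the formulas are undefined.

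\subsection{Asymptotic Properties of the Method}

\begin{theorem}\label{thm:root}
Assume the model of Section \ref{sec:setup}, with all margins of types (i)--(iii). For every $\mu$, $\Sigma$ and $G$,
\[
\sqrt q\,(\widehat\rho-\rho)\xrightarrow{\ \mathcal D\ }N(0,v)\quad\text{and}\quad \widehat v\xrightarrow{\ P\ }v,
\]
with $0<v<\infty$. The estimates of all the $\rho_{jk}$ are jointly asymptotically Gaussian. Moreover, the error is $O_P(q^{-1/2})$ along every sequence of parameters with $(\mu_q,\Sigma_q)\to(\mu,\Sigma)$ and $G_q\to G$ weakly.
\end{theorem}

The Poisson weight is concentrated near $\ell$, which tends slowly to infinity. We therefore need the generator to put some mass far from the origin:
\begin{itemize}
\item[(T)] There is a positive non-increasing function $\tau$ such that $G_2(r,r+1]\ge\tau(r)$ for all $r\ge r_0$, and $\log\{1/\tau(r)\}=O(e^{\varepsilon r})$ for every $\varepsilon>0$.
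\end{itemize}
For a scale mixture of normal distributions with mixing variance $V$, the generator $G_2$ has density $\E[r^3e^{-r^2/(2V)}/(2V^2)]$. Hence (T) holds with $\tau(r)=e^{-Cr^2}$. For the $t$ distribution with $\nu>0$ degrees of freedom it holds with $\tau(r)=cr^{-\nu-1}$.

\begin{theorem}\label{thm:pois}
Assume the model of Section \ref{sec:setup} and condition (T), and let one or both margins of the pair be Poisson. Then
\begin{equation}\label{eq:rate}
\widehat\rho-\rho=O_P\!\left(\frac{\ell^{17}}{\tau(C\ell)\sqrt q}\right)=O_P\big(q^{-1/2+o(1)}\big),
\end{equation}
uniformly over $(\mu,\Sigma)$ in compact sets and over the generators satisfying (T) with given $\tau$ and $r_0$. For fixed parameters,
\[
\sqrt{q/\widehat v}\;(\widehat\rho-\rho)\xrightarrow{\ \mathcal D\ }N(0,1).
\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:root} and \ref{thm:pois}]
See Lemma \ref{lem:rank} for identification, which is where unimodality is used, and Appendix \ref{app:proofs} for the limits.
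\end{proof}

Relative to the parametric rate, the loss in \eqref{eq:rate} is at most $\exp\{C(\log\log q)^2\}$ for Gaussian random components. It is at most a power of $\log\log q$ for $t$ distributed ones, although the counts then have no finite moments.

\subsection{A Simple Algorithm with Estimated Fixed Effects}\label{sec:alg}

When the offsets are unknown, split the clusters into parts of comparable size and proceed as follows.
\begin{enumerate}
\item From the first part, estimate the slopes $\beta_j$ and the dispersion parameters.
\item If a probit offset has an unknown density, estimate it on $I$ from the second part, by a histogram with bins of width of order $q^{-1/3}$.
\item From the last part, compute $\widehat\rho$ by \eqref{eq:est} with these estimates inserted.
\end{enumerate}
For covariates that vary within clusters, the first step can use within-cluster contrasts in normal and gamma margins, and conditional likelihood in logistic and Poisson margins \citep{And}. The next result takes the accuracy of that step as an assumption.

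\begin{corollary}\label{cor:plug}
Suppose that the first step estimates the slopes, and the characteristic functions of the errors $\epsilon$ uniformly near zero, with error $O_P(q^{-1/2})$. Suppose that the covariates have finite means, that any density estimated in the second step is Lipschitz on $I$, and that the conditions on the offsets hold uniformly for slopes near the true ones. Then the rates of convergence in Theorems \ref{thm:root} and \ref{thm:pois} remain valid for fixed parameters.
\end{corollary}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\section{Limits to Generator-Free Inference}\label{sec:limits}

In this section each margin has at most $n_0$ responses per cluster, all of which may be used. The offsets are known and bounded, and have any joint distribution independent of $B$. We write $P_{\Sigma,G}$ for the distribution of the data of one cluster; $\mu$ is fixed and known.

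\subsection{Poisson and Logistic Models}

Write the density of $B$ as $|\Sigma|^{-1/2}g(r)$, where $r^2=(b-\mu)^T\Sigma^{-1}(b-\mu)$. We call $G$ \emph{smooth} if $g$ is positive and continuously differentiable and $\int_0^\infty r^{d+1}g'(r)^2/g(r)\,dr<\infty$. The normal and $t$ generators are smooth. Let $\Sigma_t$ be obtained from $\Sigma$ by replacing $\rho_{12}$ with $\rho_{12}+t$, and put $|k|_\Sigma=(k^T\Sigma k)^{1/2}$.

\begin{theorem}\label{thm:lower}
Let $G$ be smooth, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $d\ge2$, every response is Poisson with logarithmic link or binary with complementary log-log link, and the numbers $|k|_\Sigma$, $k\in\{0,1,2,\dots\}^d$, are distinct.
\item $d=2$, every response is binary with logit link, and $|k|_\Sigma=|l|_\Sigma$ with $k,l\in\Z^2$ only if $k=\pm l$.
\end{enumerate}
Then there are numbers $t_q\to0$ with $\sqrt q\,t_q\to\infty$, and generators $G_q$ with $\sup|dG_q/dG-1|\to0$, such that
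\begin{equation}\label{eq:tv}
\big\|P_{\Sigma_{t_q},G}^{\otimes q}-P_{\Sigma,G_q}^{\otimes q}\big\|_{TV}\longrightarrow0 .
\end{equation}
In particular, no estimator of $\rho_{12}$ has error $O_P(q^{-1/2})$ along both sequences.
\end{theorem}
\begin{proof}
See Lemmas \ref{lem:cp} and \ref{lem:cl}, and Appendix \ref{app:lowerproof}.
\end{proof}

For a fixed correlation matrix, $|k|_\Sigma^2-|l|_\Sigma^2$ is a polynomial in the scales $\sigma_1,\dots,\sigma_d$. Its zero set is null unless the polynomial vanishes identically. Hence the condition on $\Sigma$ in (a) holds for \emph{every} correlation matrix and almost all scales. The condition in (b) holds for every $\rho_{12}\ne0$ and almost all scales.

Theorems \ref{thm:pois} and \ref{thm:lower} can be compared directly, because (T) holds along both sequences in \eqref{eq:tv}, with $\tau/2$ in place of $\tau$, whenever it holds for $G$. Near almost every Poisson log-normal or Poisson log-$t$ model, the optimal exponent is therefore $1/2$, and the rate $q^{-1/2}$ itself is not attained. The arithmetic condition cannot simply be omitted.

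\begin{proposition}\label{prop:rational}
Consider two Poisson responses with zero offsets. If $\Sigma$ has rational entries and $R$ has all exponential moments, then the two distributions in \eqref{eq:tv} are asymptotically singular for all sequences with $t_q\to0$, $\sqrt q\,t_q\to\infty$ and $\sup|dG_q/dG-1|\to0$.
\end{proposition}
\begin{proof}
The ellipse $|k|_\Sigma=|(1,1)|_\Sigma$ has rational coefficients and a rational point, so its rational points are dense in it. It meets the hyperbola $k_1k_2=1$ in at most four points. Clearing denominators, we find positive integer vectors $k,l$ with $|k|_\Sigma=|l|_\Sigma$ and $k_1k_2\ne l_1l_2$.

Let $(Y)_k$ denote the product of the falling factorials $(Y_j)_{k_j}$, and put
\[
\psi=e^{-k^T\mu}(Y)_k-e^{-l^T\mu}(Y)_l .
\]
Its mean is $L(|k|_\Sigma^2)-L(|l|_\Sigma^2)$, where $L(s)=\E\cosh(\sqrt s\,RU_1)$ and $L'>0$. The mean is zero under $P_{\Sigma,G_q}$, and is asymptotic to a non-zero multiple of $t_q$ under $P_{\Sigma_{t_q},G}$. The variances are bounded, so the sample mean of $\psi$ separates the two distributions.
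\end{proof}

\subsection{Symmetric Unimodal Random Components}

The last result shows that symmetry, unimodality and four moments, the general assumptions of \citet{PL}, cannot replace ellipticity.

\begin{proposition}\label{prop:log}
Let $d=2$, and let every response be Poisson with logarithmic link, or binary with logit, probit or complementary log-log link. Let $g_0$ be the standard bivariate $t$ density with $\nu>4$ degrees of freedom. There are symmetric densities $g_q$, with convex upper level sets and $g_0/2\le g_q\le2g_0$, whose correlations exceed $c(\log q)^{2-\nu}$ in absolute value, and such that the total variation distance between the samples of $q$ clusters under $g_q$ and under $g_0$ tends to zero.
\end{proposition}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

\section{Discussion}\label{sec:disc}

The results separate three levels of knowledge about the random components. Consider two Poisson responses with $t$ distributed random components. A regular parametric model for the generator leads to the usual rate $q^{-1/2}$. Assuming only a unimodal elliptical distribution costs at most a power of $\log\log q$, and for almost every scatter matrix some diverging factor must be paid. Assuming only symmetry and unimodality allows no better than a logarithmic rate.

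The construction is modular. Each margin enters only through the eight statistics of Lemma \ref{lem:stat}, so responses of different nature are combined by multiplying statistics. In the setting of Theorem \ref{thm:root}, the delta method also gives confidence regions for the partial correlations, which are commonly used to draw a graph of the random components.

Several questions are not settled here. We have not determined the exact subpolynomial factor in the Poisson case, and Theorem \ref{thm:pois} excludes generators of bounded support. For logistic responses with bounded covariates we have proved only the negative result. Theorem \ref{thm:lower} makes no claim about models that mix Poisson responses with, say, Gaussian ones. The estimator is not claimed to be efficient, and $\widehat v$ does not account for estimated slopes. Finally, the Poisson weight relies on clusters with large counts. Its location $\ell$ was chosen for the asymptotic analysis, and its calibration in finite samples has not been studied.

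\appendix
\section{Appendix}

\subsection{Construction of the Marginal Statistics}\label{app:stat}

We prove Lemma \ref{lem:stat}. Fourier transforms are normalised so that $f(b)=\int\hat f(t)e^{itb}\,dt$.

\medskip\noindent\emph{Type (i).} The characteristic function $\varphi$ of $\epsilon$ has no zeros on some interval $[-\delta,\delta]$. Take $w_j(b)=|\int\chi(t)e^{itb}dt|^2$ with a non-zero $\chi\in C_c^\infty(-\delta/2,\delta/2)$. Every $f\in\F_j$ is a Schwartz function with $\hat f$ supported in $[-\delta,\delta]$. Hence
\[
T_f=\int_{-\delta}^{\delta}\hat f(t)\,e^{it\{h(Y)-X\}}\varphi(t)^{-1}\,dt
\]
is bounded and has the required conditional mean.

\medskip\noindent\emph{Types (ii) and (iii).} Let $F$ be the inverse link. Suppose that
\begin{equation}\label{eq:conv}
f(b)=\int v(x)F'(x+b)\,dx
\end{equation}
for a smooth function $v$ that vanishes at infinity and has $v'/p$ bounded. Integration by parts then shows that we can take
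\[
T_f=-Y\,v'(X)/p(X).
\]

For the probit link, $F''(s)=-sF'(s)$. So differentiating \eqref{eq:conv} replaces $v$ by $-v'$, and multiplying it by $b$ replaces $v$ by $v'-xv$. Both operations preserve $C_c^\infty(I)$. It suffices to define $w_j$ by \eqref{eq:conv} with a non-negative, non-zero $v\in C_c^\infty(I)$.

For the links of type (iii), take $w_j(b)=e^{-Ab^2}$ with $A=2\kappa$. For $f\in\F_j$, the transform $\hat f$ is a polynomial times $e^{-t^2/(4A)}$. The characteristic function $\varphi$ of $F'$ is $\pi t/\sinh\pi t$ for the logit link, and is Euler's gamma function at $1+it$ for the complementary log-log link. In both cases $1/\varphi$ is entire of order one. The function
\[
v(x)=\int\hat f(t)e^{-itx}\varphi(-t)^{-1}\,dt
\]
satisfies \eqref{eq:conv}. At the point $t-is$, the integrands defining $v$ and $v'$ have modulus at most $C\exp\{-sx+(3s^2-t^2)/(8A)\}$. Shifting the contour to $s=Ax$ gives $|v(x)|+|v'(x)|\le Ce^{-Ax^2/2}\le Cp(x)$.

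\medskip\noindent\emph{Type (iv).} Put $\Lambda=e^\ell=(\log q)^5$ and $x=e^{b-\ell}$. Then $w_j=e^{-2x-2/x}$ and $w_j'=(2/x-2x)w_j$. For $f\in\F_j$ define $K(x)=e^xf(\ell+\log x)$ for $x>0$, and $K(x)=0$ otherwise. The function $K$ extends from $(0,\infty)$ holomorphically to the right half-plane. For $|\arg x|\le\pi/4$ and $|x|=s$,
\[
|K(x)|\le C\ell^3(s+1/s)^2e^{-(s+2/s)/\sqrt2}.
\]
In the integral defining $\hat K(t)$, rotate the half-line to $\arg x=-\operatorname{sign}(t)\pi/4$, where $|e^{-itx}|=e^{-|t|s/\sqrt2}$. Since $1/s+|t|s\ge2\sqrt{|t|}$, we obtain $|\hat K(t)|\le C\ell^3e^{-\sqrt{|t|}}$.

Let $\omega=e^X\Lambda$ and $J=\{t:1+t^2\le2\omega\}$, and define
\[
T_f=\int_J\hat K(t)\Big(1-\frac{1-it}{\omega}\Big)^Ydt .
\]
The base of the power has modulus at most one on $J$, so $|T_f|\le C\ell^3$. The Poisson generating function gives
\[
\E[T_f\mid X,B_j=b]=e^{-x}\int_J\hat K(t)e^{itx}\,dt .
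\]
This differs from $f(b)=e^{-x}K(x)$ by at most
\[
\int_{\R\setminus J}|\hat K(t)|\,dt\le C\ell^3\exp\{-c(\log q)^{5/4}\}\le Cq^{-2}.
\]
This proves the lemma. \qed

\subsection{Technical Proofs of the Asymptotic Distribution of the Estimates}

\subsubsection{Some Key Lemmas}

Let $E_r=\{b:Q_*(b)\le r^2\}$, and parametrise its boundary by $b_r(t)=\mu+r\Sigma^{1/2}(\cos t,\sin t)^T$. The distribution of the pair $B$ is the mixture over $G_2(dr)$ of the uniform distributions on the sets $E_r$.

\begin{lemma}\label{lem:stokes}
For smooth functions $Q$ and $u$, the average of $\{Q,u\}$ over $E_r$ equals
\begin{equation}\label{eq:stokes}
\frac1{2\pi r^2}\int_0^{2\pi}\big(u\,\{Q,Q_*\}\big)(b_r(t))\,dt
=\frac1{2\pi r^2}\int_0^{2\pi}\big((Q-Q(\mu))\{Q_*,u\}\big)(b_r(t))\,dt .
\end{equation}
In particular, \eqref{eq:id} holds and $M\theta^*=0$.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the rotation by $\pi/2$. Since $\Sigma^{1/2}\mathcal J\Sigma^{1/2}=|\Sigma|^{1/2}\mathcal J$, we have $b_r'=\frac12|\Sigma|^{1/2}\mathcal J\nabla Q_*(b_r)$. Hence, for every smooth $\phi$,
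\begin{equation}\label{eq:flow}
\frac d{dt}\phi(b_r(t))=\tfrac12|\Sigma|^{1/2}\{Q_*,\phi\}(b_r(t)).
\end{equation}
By Green's theorem,
\[
\int_{E_r}\{Q,u\}\,db=-\oint u\,dQ=\oint(Q-Q(\mu))\,du .
\]
Insert \eqref{eq:flow} and divide by the area $\pi r^2|\Sigma|^{1/2}$. The last assertion follows from $\{Q_{\theta^*},Q_*\}=0$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $s_{\min}$ be the smallest singular value of $N$. If neither margin is Poisson, then $s_{\min}>0$. Under the assumptions of Theorem \ref{thm:pois}, $s_{\min}\ge c\,\ell^{-11}\tau(C\ell)$ for large $q$, with the uniformity stated there.
\end{lemma}
\begin{proof}
Let $\theta$ be a unit vector with $\theta_1=0$, and put $D=\{Q_\theta,Q_*\}$. This is a polynomial of degree at most two with bounded coefficients. So $wD$ is a bounded linear combination of $u_1,\dots,u_6$, and \eqref{eq:stokes} with $u=wD$ gives
\begin{equation}\label{eq:coercive}
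C\,|M\theta|\ \ge\ \int\frac{G_2(dr)}{r^2}\int_0^{2\pi}(wD^2)(b_r(t))\,dt .
\end{equation}
By \eqref{eq:flow}, $D(b_r(t))$ is a fixed non-zero multiple of the derivative of $Q_\theta(b_r(t))$. Let $A$ be the matrix of the quadratic part of $Q_\theta$, and let $e=(\cos t,\sin t)^T$. Then
\[
Q_\theta(b_r(t))=Q_\theta(\mu)+r\,\nabla Q_\theta(\mu)^T\Sigma^{1/2}e+r^2e^T\Sigma^{1/2}A\Sigma^{1/2}e .
\]
This is constant in $t$ only if $\nabla Q_\theta(\mu)=0$ and $A$ is a multiple of $\Sigma^{-1}$. That would make $\theta$ a multiple of $\theta^*$, which is impossible because $\theta_1=0$ and $\theta^*_1=1$. Thus $D(b_r(t))$ is a non-zero trigonometric polynomial of degree at most two. By compactness, its coefficient vector has norm at least $c$ when $r\ge1$.

If neither margin is Poisson, $w$ has finitely many zeros on each ellipse. The right side of \eqref{eq:coercive} is then positive, which proves the first assertion.

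For the second, define a point $b^*(s)$ as follows. Its coordinate is $\ell+s$ for a Poisson margin, and is a fixed point where $w_j>0$ for any other margin. Put $r^*(s)=Q_*(b^*(s))^{1/2}$. For large $q$ we have $c\ell\le r^*(0)\le C\ell$, and the derivative of $r^*$ is at least $c$ on $[0,\infty)$. Hence every ellipse with $r\in(r^*(0),r^*(0)+1]$ passes through some $b^*(s)$ with $0\le s\le C$. In a disc of fixed radius about that point we have $w\ge c$. So $w(b_r(t))\ge c$ on an interval $|t-t_0|\le\eta$, with $\eta=c/\ell$.

Put $y=\tan\{(t-t_0)/2\}$. Then $(1+y^2)^2D(b_r(t))$ is a polynomial in $y$ of degree at most four, whose coefficient vector has norm at least $c$. Rescaling $y$ by $\eta$ shows that
\[
\int_{|t-t_0|\le\eta}D(b_r(t))^2dt\ge c\,\eta^9 .
\]
Therefore the right side of \eqref{eq:coercive} is at least $c\,\tau(C\ell)\,\ell^{-2}\ell^{-9}$.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:root} and \ref{thm:pois} and Corollary \ref{cor:plug}}\label{app:proofs}

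When $\widehat N$ has full rank, $M\theta^*=0$ gives the identity
\begin{equation}\label{eq:lin}
\widehat\vartheta-\vartheta^*=-\widehat N^+\widehat M\theta^*=-\widehat N^+(\widehat M-M)\theta^* .
\end{equation}
Let $a=\nabla H(\vartheta^*)$, which is non-zero, and let $\gamma=-(N^+)^Ta$. Define
\[
\xi=\gamma^TT\theta^*,\qquad u=\sum_{j=1}^6\gamma_ju_j,\qquad \phi=\{Q_{\theta^*},u\}=\gamma^T\Gamma\theta^* .
\]
For $\theta=(0,a)$ we have
\begin{equation}\label{eq:nondeg}
\E\,\{Q_\theta,u\}(B)=\gamma^TNa=-|a|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:root}]
By \eqref{eq:T}, $\widehat M-M=O_P(q^{-1/2})$. Lemma \ref{lem:rank} and \eqref{eq:lin} then yield
\[
\widehat\rho-\rho=\frac1q\sum_{i=1}^q\xi_i+O_P(1/q),
\]
where the $\xi_i$ are independent copies of the bounded, centred variable $\xi$. This proves asymptotic normality, jointly over the pairs, with $v=\E\xi^2$. The law of large numbers gives $\widehat v\to v$ in probability.

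Suppose that $v=0$. Then $\phi(B)=\E[\xi\mid B]=0$ almost surely. By continuity, $\phi$ vanishes on $E_r$ for $G_2$-almost every $r$. The second expression in \eqref{eq:stokes} then contradicts \eqref{eq:nondeg}.

Along a convergent sequence of parameters, $M$ converges because $\Gamma$ is bounded and continuous. So $s_{\min}$ stays away from zero, and \eqref{eq:lin} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pois}]
By \eqref{eq:TP}, $\widehat M-M=O_P(\ell^6q^{-1/2})$ uniformly. Condition (T) implies $1/\tau(C\ell)=q^{o(1)}$. Hence $\|\widehat N^+\|\le2/s_{\min}$ with probability tending to one, and \eqref{eq:rate} follows from \eqref{eq:lin} and Lemma \ref{lem:rank}.

The same bounds give $|\gamma|\le q^{o(1)}$, $|\xi|\le q^{o(1)}$, $|\E\xi|\le q^{-1+o(1)}$ and $\widehat N^+-N^+=O_P(q^{-1/2+o(1)})$. Consequently,
\[
\widehat\rho-\rho=\frac1q\sum_{i=1}^q(\xi_i-\E\xi)+O_P(q^{-1+o(1)}),\qquad
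\widehat v=\operatorname{Var}\xi+O_P(q^{-1/2+o(1)}).
\]
The Gaussian limit follows from the Berry--Esseen theorem once we show that $\operatorname{Var}\xi\ge q^{-o(1)}$.

Write the pair as $B=\mu+R\Sigma^{1/2}U$ with $R\sim G_2$, and put $B^\circ=\mu+R\Sigma^{1/2}U/|U|$. On $E_1$, the Poisson weight and its derivative are at most $\exp\{-c(\log q)^5\}$. So the event $R\le1$ contributes $o(1)$ to the left side of \eqref{eq:nondeg}. For $r>1$ we have $|Q_\theta-Q_\theta(\mu)|\le Cr^2$ on $E_r$. The second expression in \eqref{eq:stokes} and \eqref{eq:nondeg} therefore give $\E|\phi(B^\circ)|\ge c_0$, for some $c_0>0$ and all large $q$.

The weights are Schwartz functions whose seminorms grow at most polynomially in $\ell$. Hence
\[
L=1+\sup_b|(b-\mu)^T\nabla\phi(b)|\le q^{o(1)},
\]
and $|\phi(B)-\phi(B^\circ)|\le L\log(1/|U|)$. The event $L\log(1/|U|)\le c_0/2$ is independent of $B^\circ$ and has probability $1-e^{-c_0/L}$. It follows that $\E|\phi(B)|\ge c/L$. By \eqref{eq:TP}, $\E|\xi-\E\xi|\ge c/L-q^{-1+o(1)}$, which gives the required bound on the variance.
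\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plug}]
Condition on the first two parts of the sample, and read $\ell$ as $1$ in the bounds below if there is no Poisson margin. With probability tending to one, the statistics obey the same bounds as before. By \eqref{eq:lin}, it suffices to show that the conditional mean of $T$ is $M+O_P(\ell^6q^{-1/2})$.

In location and Poisson margins, using $\widehat\beta_j$ amounts to shifting $B_j$ by $x^T(\beta_j-\widehat\beta_j)$, and the functions in $\F_j$ have derivatives $O(\ell^3)$. Estimating $\varphi$ multiplies $\hat f$ by $1+O_P(q^{-1/2})$. In a binary margin, the conditional mean of $Y$ differs from $F(x^T\widehat\beta_j+B_j)$ by at most $C|x|\,|\widehat\beta_j-\beta_j|$. Each of these changes has the required order.

It remains to treat a histogram $\widehat p$. It is uniformly consistent on $I$ and satisfies $\int_I(\widehat p-p)^2=O_P(q^{-2/3})$. Write
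\[
\frac p{\widehat p}=1+\frac{p-\widehat p}{p}+\frac{(p-\widehat p)^2}{p\,\widehat p}.
\]
Up to $O_P(\ell^3q^{-2/3})$, the change in an entry of the mean of $T$ is then a sum of terms $\int_Ik\,(p-\widehat p)$, where $k$ has supremum and Lipschitz constant $O(\ell^3)$. Such a term has standard deviation $O(\ell^3q^{-1/2})$. Its mean is $\int_I(k-\bar k)(p-\bar p)=O(\ell^3q^{-2/3})$, where the bars denote averages over bins.
\end{proof}

\subsection{On the Non-Existence of Root-$q$ Estimators}

\subsubsection{Some Key Lemmas}

The two lemmas below describe the inference functions that are unbiased for all generators. A smooth $G$ has density proportional to $-r^dg'(r)$. Hence a real analytic function on $\R$ that vanishes $G$-almost everywhere vanishes identically.

\begin{lemma}\label{lem:cp}
Let $G$ be smooth, and let $\Sigma$ satisfy the condition in Theorem \ref{thm:lower}(a). Given $B$, let $Y_1,\dots,Y_d$ be independent Poisson variables with means $e^{B_j}$. If $\E\psi(Y)^2<\infty$ and $\E[\psi(Y)\mid R]=0$, then $\psi=0$.
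\end{lemma}
\begin{proof}
We use multi-index notation. Restricting $B$ to a bounded set shows that $P(Y=y)\ge c^{|y|+1}/y!$. Thus $|\psi(y)|\le C^{|y|+1}\sqrt{y!}$, and
\[
e^{-\lambda_1-\dots-\lambda_d}\sum_y\psi(y)\frac{\lambda^y}{y!}=\sum_kc_k\lambda^k
\]
is an entire function of $\lambda\in\mathbb C^d$. At $\lambda_j=e^{b_j}$ it equals $\E[\psi\mid B=b]$. Put $a_k=c_ke^{k^T\mu}$. Then $\sum_k|a_k|e^{r|k|_\Sigma}<\infty$ for every $r$, and
\[
\E[\psi\mid R=r]=\sum_{n\ge0}\frac{r^{2n}\,\E U_1^{2n}}{(2n)!}\sum_ka_k|k|_\Sigma^{2n}.
\]
This entire function of $r$ vanishes identically, so every inner sum is zero. Hence $\sum_ka_k\cos(t|k|_\Sigma)=0$ for all real $t$. By the uniqueness of Fourier transforms, the finite measure $\sum_ka_k(\delta_{|k|_\Sigma}+\delta_{-|k|_\Sigma})$ is zero. The numbers $|k|_\Sigma$ are distinct, so all $a_k$ vanish, and therefore so does $\psi$.
\end{proof}

\begin{lemma}\label{lem:cl}
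Assume the setting of Theorem \ref{thm:lower}(b). Let $\psi$ be a square integrable function of the data of a cluster, with $\E[\psi\mid R]=0$. Then $f(b)=\E[\psi\mid B=\mu+b]$ is an odd function.
\end{lemma}
\begin{proof}
Absorb $\mu$ into the offsets, so that $\mu=0$ and the offsets lie in some interval $[-a,a]$.

\medskip\noindent\emph{Step 1: the form of $f$.} Consider a margin with $n$ responses and offsets $X_1,\dots,X_n$. Put $\lambda=e^b$ and $z_i=e^{-X_i}$. The probability of a pattern with $s$ successes is a bounded multiple of
\[
\frac{\lambda^s}{\prod_i(\lambda+z_i)}=1_{\{s=n\}}+(-1)^{n-1}[z_1,\dots,z_n]\,\frac{(-z)^s}{\lambda+z},
\]
where the bracket denotes the divided difference in $z$. For $z=e^{-x}$ we have $z/(\lambda+z)=\{1-\zeta(x+b)\}/2$, where $\zeta(y)=\tanh(y/2)$. A divided difference is bounded in terms of the $(n-1)$th derivative. So the probability is a constant plus a Schwartz distribution in $x$ applied to $\zeta(x+b)$. This distribution is supported in $[-a,a]$, and its order and norm are uniformly bounded.

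Given the covariates, every response pattern has probability at least $c$. Hence $\psi$, evaluated at any fixed pattern, is integrable over the covariates. Summing over patterns and integrating gives
\begin{equation}\label{eq:form}
f(b)=c_0+\sum_{j=1}^2\big\langle W_j,\zeta(x_j+b_j)\big\rangle+\big\langle W,\zeta(x_1+b_1)\zeta(x_2+b_2)\big\rangle
\end{equation}
for compactly supported distributions $W_1,W_2,W$. In particular, $f$ is bounded and holomorphic for $|\operatorname{Im}b_j|<\pi/2$. So $\E f(r\Sigma^{1/2}U)$ is analytic in $r$, and it vanishes identically. It follows that $f$ integrates to zero against every integrable function of $b^T\Sigma^{-1}b$.

The even part of $f$ has the same property and the same form \eqref{eq:form}. We may therefore assume that $f$ is even, and must prove that $f=0$.

\medskip\noindent\emph{Step 2: Fourier transformation.} The transform of $\zeta$ is a non-zero multiple of the principal value distribution $1/\sinh\pi t$. Away from the origin, therefore,
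\[
\hat f(t)=\frac{A_1(t_1)}{\sinh\pi t_1}\,\delta(t_2)+\delta(t_1)\,\frac{A_2(t_2)}{\sinh\pi t_2}+\frac{A(t)}{\sinh\pi t_1\,\sinh\pi t_2}.
\]
Here $A_j$ and $A$ are entire functions, equal to non-zero multiples of $\langle W_j,e^{it_jx_j}\rangle$ and $\langle W,e^{it^Tx}\rangle$. Since $f$ is even, $A$ is even and the $A_j$ are odd.

For $\eta\in C_c^\infty(0,\infty)$, the transform of $\eta(|t|_\Sigma)$ is a Schwartz function that depends only on $b^T\Sigma^{-1}b$. Hence $\hat f$ annihilates $\eta(|t|_\Sigma)$. Use the coordinates $t=z\,e(\alpha)$, where $e(\alpha)=\Sigma^{-1/2}(\cos\alpha,\sin\alpha)^T$. We obtain, for $z>0$,
\begin{equation}\label{eq:pv}
\frac z{|\Sigma|^{1/2}}\ \mathrm{p.v.}\!\int_0^{2\pi}\frac{A(ze(\alpha))\,d\alpha}{\sinh(\pi ze_1(\alpha))\sinh(\pi ze_2(\alpha))}
+\sum_{j=1}^2\frac{2A_j(z/\sigma_j)}{\sigma_j\sinh(\pi z/\sigma_j)}=0 .
\end{equation}
The principal values are taken at the simple zeros of $e_1$ and $e_2$. For $\operatorname{Re}z>0$, the function $e_j/\sinh(\pi ze_j)$ is smooth in $\alpha$ and holomorphic in $z$. Hence \eqref{eq:pv} holds throughout $\operatorname{Re}z>0$.

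\medskip\noindent\emph{Step 3: the behaviour at the imaginary axis.} Let $\mathcal C$ be the open convex cone of vectors $k$ for which both $k$ and $\Sigma k$ have positive coordinates. It contains $(1/\sigma_1,1/\sigma_2)$. Fix $k\in\mathcal C\cap\Z^2$, put $y=|k|_\Sigma$, and choose $\alpha_0$ with $y\,e(\alpha_0)=k$. We set $z=\varepsilon+iy$ in \eqref{eq:pv}, multiply by $\varepsilon$, and let $\varepsilon\downarrow0$. Note that
\begin{equation}\label{eq:sinh}
|\sinh(\pi ze_j)|^2=\sinh^2(\pi\varepsilon e_j)+\sin^2(\pi ye_j).
\end{equation}

By assumption, $\pm k$ are the only lattice points on the ellipse $y\,e(\alpha)$. In particular $y/\sigma_j\notin\Z$. So the sum in \eqref{eq:pv} stays bounded, and so do the principal value integrals over small neighbourhoods of the zeros of $e_1$ and $e_2$.

Consider next any other angle except $\alpha_0$ and $\alpha_0+\pi$. Near it, one factor of the denominator stays away from zero. For the other factor, $\varepsilon/|\sinh(\pi ze_j)|$ is bounded by \eqref{eq:sinh} and tends to zero almost everywhere. These angles contribute nothing in the limit.

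The neighbourhoods of $\alpha_0$ and $\alpha_0+\pi$ contribute equally, because $A$ is even. The tangent $e'(\alpha_0)$ is orthogonal to $\Sigma k$, so $e_1'(\alpha_0)e_2'(\alpha_0)<0$. Substitute $\alpha=\alpha_0+\varepsilon s$. By \eqref{eq:sinh}, the rescaled integrand is dominated by $C/(1+s^2)$. Thus $\varepsilon$ times the integral near $\alpha_0$ tends to
\[
\frac{(-1)^{k_1+k_2}A(ik)}{\pi^2}\int_\R\frac{ds}{(e_1+iye_1's)(e_2+iye_2's)},
\]
with $e_j$ and $e_j'$ evaluated at $\alpha_0$. The poles $s=ie_j/(ye_j')$ lie on opposite sides of the real axis, so the last integral is non-zero by the residue theorem. We conclude that $A(ik)=0$.

\medskip\noindent\emph{Step 4: conclusion.} Take linearly independent $k,l\in\mathcal C\cap\Z^2$, and put $s_1=e^{-k^Tx}$ and $s_2=e^{-l^Tx}$. By Step 3, $W$ annihilates $s_1^{n_1}s_2^{n_2}$ for all integers $n_1,n_2\ge1$. The map $x\mapsto(s_1,s_2)$ is a diffeomorphism onto $(0,\infty)^2$, and polynomials approximate smooth functions together with their derivatives on compact sets. Hence $W=0$.

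Only the sum now remains in \eqref{eq:pv}. The numbers $n\sigma_1$ and $n'\sigma_2$ are distinct for all positive integers $n,n'$, so the poles of its two terms cannot cancel. Thus $A_j(in)=0$ for all $n\ge1$, and $W_j=0$ by the same approximation argument. Finally, the constant $c_0$ in \eqref{eq:form} is zero because $f$ has zero averages.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lowerproof}

In case (a), let the offsets be at most $a$. The $j$th margin can be generated from one Poisson count with mean $n_0e^{a+B_j}$. To do so, draw the covariates, and assign each counted event to the response with offset $X$ with probability $e^{X-a}/n_0$, discarding unassigned events. For a complementary log-log response, record only whether it received an event. This randomisation cannot increase total variation distances. After shifting $\mu$, we may thus assume that the data are those of Lemma \ref{lem:cp}.

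Denote the data of a cluster by $Z$. We use two standard facts \citep[Lemma 7.6 and Section 25.5]{vdV98}. First, a family is differentiable in quadratic mean if its root density is continuously differentiable in the parameter and its Fisher information is finite and continuous. Second, this differentiability passes to the distribution of any statistic, whose score is the conditional expectation of the original score.

Since $G$ is smooth, the first fact applies to the density of $B$ along $t\mapsto\Sigma_t$. Its score $s(B)$ at $t=0$ is an even function of $B-\mu$. By the second fact, $t\mapsto P_{\Sigma_t,G}$ has score $S=\E[s(B)\mid Z]$. For a bounded function $h$ with $\int h\,dG=0$, the path $t\mapsto P_{\Sigma,(1+th)G}$ has density $1+tS_h$ relative to $P_{\Sigma,G}$, where $S_h=\E[h(R)\mid Z]$.

Let $\psi(Z)$ be square integrable, centred and orthogonal to every $S_h$. Then $\E[\psi\mid R]=0$. In case (a), $\psi=0$ by Lemma \ref{lem:cp}. In case (b), $\E[\psi\mid B]$ is odd in $B-\mu$ by Lemma \ref{lem:cl}, while $s$ is even. In both cases $\E[\psi S]=0$. Therefore $S$ lies in the closure of the linear space of the $S_h$. For each $n$ choose $h_n$ with $\|S-S_{h_n}\|_2\le n^{-2}$.

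Let $d_H$ denote the $L^2$ distance between root densities. For fixed $n$ and $t=n/\sqrt q$, differentiability in quadratic mean gives
\[
\lim_{q\to\infty}\sqrt q\;d_H\big(P_{\Sigma_t,G},P_{\Sigma,(1+th_n)G}\big)=\frac n2\|S-S_{h_n}\|_2\le\frac1{2n}.
\]
Let $n=n_q$ tend to infinity so slowly that $\sqrt q\,d_H\to0$ and $t_q(1+\sup|h_{n_q}|)\to0$, where $t_q=n_q/\sqrt q$. Put $G_q=(1+t_qh_{n_q})G$. The total variation distance between the $q$-fold products is at most $\sqrt q\,d_H$, which proves \eqref{eq:tv}.

An estimator with error $O_P(q^{-1/2})$ along both sequences would distinguish them with error probabilities tending to zero, since $\sqrt q\,t_q\to\infty$. This contradicts \eqref{eq:tv}. \qed

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}

Take $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$. Put $s=2\log q$ and
\[
\Delta(b)=\chi'(b_1)\chi'(-b_2)+\chi'(-b_1)\chi'(b_2),\qquad g_q(b)=g_0(b)+\varepsilon s^{-\nu-2}\Delta(b/s).
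\]
The function $\Delta$ is even, and each of its two terms integrates to zero in each variable separately. Hence $g_q$ is symmetric and has the same one-dimensional marginals as $g_0$. Since $\int b_1b_2\Delta(b)\,db=-2$, its covariance is $-2\varepsilon s^{2-\nu}$.

We can write $g_q(b)=g_0(b)\{1+\varepsilon k_s(b/s)\}$, where the functions $k_s$, $s\ge1$, have a common compact support and are bounded in $C^2$. For a small fixed $\varepsilon$, therefore, $g_0/2\le g_q\le2g_0$. Moreover, $g_0^{-2/(\nu+2)}$ is a positive multiple of $1+|b|^2/\nu$, and the Hessian of $g_q^{-2/(\nu+2)}$ differs from its Hessian by $O(\varepsilon)$ uniformly. Thus $g_q^{-2/(\nu+2)}$ is convex, and $g_q$ has convex upper level sets.

On the support of the first term of $\Delta(b/s)$ we have $b_2\le-s$. There, all responses of the second margin are zero, except with probability at most $Ce^{-s}$. If they are set to zero, the conditional distribution of the data depends on $b_1$ only, and this term integrates to zero against it. The same argument applies to the second term with the margins interchanged. So the distributions of one cluster under $g_q$ and $g_0$ differ by at most $Ce^{-s}=Cq^{-2}$ in total variation, and those of the samples differ by at most $C/q$. \qed

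\end{document}
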